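# A Short Proof of the Sharpe Ratio Formula for Ridgeless Market Timing

Claude

*Autonomous unpublished manuscript*

Nagel (2025) derives the out-of-sample Sharpe ratio of a market-timing strategy that fits $P$ Gaussian predictors to $T<P-1$ returns by ridgeless regression. His derivation uses random projections, the inverse Wishart distribution, Schur's lemma, and a long expansion in traces. I give a short proof that replaces these tools with a change of coordinates. After two rotations the regression is a triangular system, and its solution can be read off: it recovers $T-1$ coefficients exactly, recovers one with error, and sets the rest to zero. The Sharpe ratio then follows from three moments of the chi-square distribution. The result is exact for every $T<P-1$, every noise level, and every nonzero coefficient vector. It also corrects one term of the original formula. The correction is negligible in Nagel's calibration.

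## I. Introduction

Regressions with more predictors than observations are now widely used to forecast returns. Kelly, Malamud, and Zhou (2024) report that such regressions can time the stock market after being trained on only twelve monthly observations. This raises the question of how large a Sharpe ratio can be learned from so little data.

Nagel (2025) answers the question in a Gaussian model. His main theoretical result, equation (33) of his paper, is a finite-sample formula for the Sharpe ratio of the ridgeless timing strategy. Set against the Sharpe ratio under known coefficients, his equation (30), it shows that a short training window delivers a tiny fraction of the attainable performance.[^1]

I prove both results by an elementary argument. Rotating the $T$ observations does not change the ridgeless estimator, so all the noise can be moved into the last observation. Rotating the $P$ predictors then makes the first observation depend on one coefficient, the second on two, and so on. The equations can now be solved one at a time. No expectation of a random matrix is needed, and the complete proof, in Appendix B, cites no outside result.

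The calculation also shows that the original formula needs a correction. At one step of its derivation, a quantity between zero and one appears in place of its square. I therefore prove the exact formula and recover the printed one as an approximation with an explicit error bound. At Nagel's noise level the two squared Sharpe ratios differ by less than 0.3%, so his economic conclusion stands.

Several earlier papers contain parts of the calculation. Dörsek (2026, Lemma 6) gives the moments of the timing return for a fixed coefficient vector. This is a case of the formula of Isserlis (1918), and it is my Lemma 1. Belkin, Hsu, and Xu (2020) obtain the exact prediction risk of ridgeless regression from the inverse Wishart distribution. Combining these two papers is the shortest existing route that I know, but it leaves out one moment that the Sharpe ratio requires: the mean square of the inner product between the true and estimated coefficients. To supply it, one still needs the variance of a random projection and the mean of a generalized inverse Wishart matrix, as in Nagel's Lemmas 2 and 4 (for the latter, see also Cook and Forzani (2011)). The triangular representation delivers all the moments at once. Jacquier, Muhle-Karbe, and Mulligan (2025) treat the case with more observations than predictors.

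The devices I use are classical. The triangular form is the decomposition of Bartlett (1933). Data-dependent rotations are the method of Wijsman (1957), and the ratio of chi-square variables below is the one familiar from Hotelling's $T^2$. Exchanging a random subspace for a random vector appears in Dasgupta and Gupta (2003) and in Nagel's own Lemma 2. Lee and Lee (2023) use invariance under rotations of the observations to study ridgeless prediction risk. My contribution is to combine these devices so that the estimator itself becomes explicit.

[^1]: Equation and lemma numbers attributed to Nagel refer to the version of June 20, 2025. I have not checked the appendices of later versions. The paper has no numbered theorem, and (30) and (33) are the results established in its proof appendix. Its kernel approximation is drawn from earlier literature, and its momentum interpretation is supported empirically. Neither is my subject here.

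## II. The Sharpe Ratio of Ridgeless Market Timing

### II.A. Setting and Result

Returns follow

$$r_{t+1}=\boldsymbol z_t'\boldsymbol b+e_{t+1},\qquad \boldsymbol z_t\sim \mathrm N(0,\boldsymbol I_P),\qquad e_{t+1}\sim \mathrm N(0,\sigma^2),\tag{1}$$

with all predictor vectors and shocks independent. As in Nagel's derivation, moments are conditional on $\boldsymbol b$, which I take to be any nonzero vector.

The training sample consists of $T$ earlier observations, $\boldsymbol r=\boldsymbol Z\boldsymbol b+\boldsymbol e$, where $\boldsymbol Z$ is $T\times P$ and $1\le T<P-1$. The rows of $\boldsymbol Z$ are linearly independent with probability one. The ridgeless estimator $\hat{\boldsymbol b}=\boldsymbol Z'(\boldsymbol Z\boldsymbol Z')^{-1}\boldsymbol r$ is the shortest vector that solves

$$\boldsymbol Z\hat{\boldsymbol b}=\boldsymbol Z\boldsymbol b+\boldsymbol e.\tag{2}$$

The timing strategy holds the position $\boldsymbol z_t'\hat{\boldsymbol b}$ and earns $R=r_{t+1}\,\boldsymbol z_t'\hat{\boldsymbol b}$. Its squared Sharpe ratio is $SR^2=\mathbb E[R]^2/\operatorname{var}(R)$, where the moments average over both the training sample and the new observation. Let $SR^2_{max}$ be the same ratio for the infeasible position $\boldsymbol z_t'\boldsymbol b$.

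**Theorem.** *Let $\nu=\sigma^2/\boldsymbol b'\boldsymbol b$. Then*

$$SR^2_{max}=\frac1{\nu+2},\qquad SR^2=\left(\frac TP\right)\frac1{D(\nu)},\tag{3}$$

*where*

$$D(\nu)=\nu\left[1+\frac{P+2+\nu P}{P-T-1}\right]+1+\frac{2(T+2)}{P+2}-\frac TP.\tag{4}$$

The two formulas are proved in Appendices B.1 and B.2.

### II.B. After Two Rotations, Ridgeless Regression Is a Triangular System

Scale returns so that $\|\boldsymbol b\|=1$. Lemma 2 in Appendix B shows that, in suitable coordinates, the true and estimated coefficients can be taken to be

$$\boldsymbol u=(u_1,\dots,u_P)',\qquad \hat{\boldsymbol u}=(u_1,\dots,u_{T-1},\;u_T+\eta,\;0,\dots,0)'.\tag{5}$$

Here $\boldsymbol u$ is a uniformly random unit vector and $\eta$ is an independent scalar error.

Both costs of a small sample are visible in (5). The $P-T$ zeros discard signal, which produces the factor $T/P$ in (3). The scalar $\eta$ carries all the estimation noise. Its mean square is $\nu T/(P-T-1)$, which produces the dip in the Sharpe ratio when $P$ is near $T$. Table I shows what becomes of each step of the original proof.

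**Table I. Ingredients of the Two Proofs**

| Step | Nagel (2025) | This paper |
|---|---|---|
| New observation | Matrix fourth-moment identity (his Lemma 1) | Fourth moment of a scalar normal |
| Retained signal | Uniform law on the Grassmannian and beta distribution (his Lemma 2) | Ratio of chi-square moments |
| Total estimation noise | Inverse Wishart mean (his Lemma 3) | $\mathbb E[\eta^2]$ |
| Noise in the direction of $\boldsymbol b$ | Schur's lemma and inverse Wishart mean (his Lemma 4) | $\mathbb E[\eta^2]\,\mathbb E[u_T^2]$ |
| Variance | Five-term trace expansion and law of total variance | One substitution |

## III. The Original Formula Is Accurate When Returns Are Noisy

Nagel draws $\boldsymbol b\sim\mathrm N(0,\boldsymbol I/P)$ and replaces $\boldsymbol b'\boldsymbol b$ by one. The theorem justifies this step. Both denominators in (3) are polynomials in $\nu$ of degree at most two with positive coefficients. Each squared Sharpe ratio therefore equals its value at $\boldsymbol b'\boldsymbol b=1$ times a factor between $1$ and $(\boldsymbol b'\boldsymbol b)^2$. Since $\boldsymbol b'\boldsymbol b$ has mean one and variance $2/P$, this factor tends to one in probability as $P$ grows, uniformly in $T$ and $\sigma$.

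Now let $\boldsymbol b'\boldsymbol b=1$. The first formula in (3) is then Nagel's (30). The right-hand side of his (33) is

$$SR_N^2=\left(\frac TP\right)\frac1{\sigma^2\left[1+\frac{P+2+\sigma^2P}{P-T-1}\right]+3-\frac TP}=\left(\frac TP\right)\frac1{D(\sigma^2)+\frac{2(P-T)}{P+2}}.\tag{6}$$

The extra term in the last denominator lies strictly between zero and two, and Appendix A locates its source. In (4), the bracket exceeds $2+\nu$ and the remaining terms sum to more than one. Hence $D(\nu)>(1+\nu)^2$, and

$$1<\frac{SR^2}{SR_N^2}<1+\frac2{(1+\sigma^2)^2}.\tag{7}$$

The printed formula is thus a lower bound, and at $\sigma=5$ it is within 0.3% of the exact value for all $T<P-1$. In Nagel's example, with $T=50$ and $P=1000$, the denominator changes from 712.9 to 711.0 and the Sharpe ratio still rounds to 0.0084. The correction matters when noise is small. With $\sigma=0$ and $T$ fixed, the ratio in (7) tends to three as $P$ grows.

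The argument has three further consequences.

*The sample-size bound.* Since $D(\nu)>(1+\nu)^2$, Nagel's conclusion that $SR^2<(T/P)\,SR^2_{max}$ holds whenever $(1+\nu)^2\ge\nu+2$, and in particular for $\nu\ge0.62$. His calibration has $\nu=25$. The example in Appendix A shows that some condition on $\nu$ is necessary.

*Omitted predictors.* Suppose the regression uses a fixed subset of $p>T+1$ predictors, with true coefficients $\boldsymbol b_1\neq0$. As in Belkin, Hsu, and Xu (2020), the omitted predictors act as additional independent normal noise. The formula for $SR^2$ then holds with $p$ in place of $P$ and $\nu=(\sigma^2+\boldsymbol b'\boldsymbol b-\boldsymbol b_1'\boldsymbol b_1)/\boldsymbol b_1'\boldsymbol b_1$.

*Non-normal training shocks.* The proof uses only two properties of $\boldsymbol e$: it is independent of $(\boldsymbol Z,\boldsymbol z_t,e_{t+1})$, and $\mathbb E\|\boldsymbol e\|^2=T\sigma^2$. Subject to these, the theorem allows fat-tailed, heteroskedastic, or serially correlated training shocks. Lee and Lee (2023) obtain the corresponding result for prediction risk.

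## IV. Conclusion

With independent standard normal predictors, ridgeless regression keeps $T$ randomly oriented coordinates of the coefficient vector and adds noise to one of them. This description reduces the finite-sample Sharpe ratio to a few scalar moments. The exact formula differs from the one in Nagel (2025) by a single term, and it confirms his finding that a short, noisy training sample supports only a very small Sharpe ratio in this model.

## References

Bartlett, Maurice S., 1933, "On the Theory of Statistical Regression," *Proceedings of the Royal Society of Edinburgh* 53, 260–283.

Belkin, Mikhail, Daniel Hsu, and Ji Xu, 2020, "Two Models of Double Descent for Weak Features," *SIAM Journal on Mathematics of Data Science* 2, 1167–1180.

Cook, R. Dennis, and Liliana Forzani, 2011, "On the Mean and Variance of the Generalized Inverse of a Singular Wishart Matrix," *Electronic Journal of Statistics* 5, 146–158.

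Dasgupta, Sanjoy, and Anupam Gupta, 2003, "An Elementary Proof of a Theorem of Johnson and Lindenstrauss," *Random Structures & Algorithms* 22, 60–65.

Dörsek, Philipp, 2026, "A Hilbert Space Perspective on the Virtue of Complexity in Return Prediction," Working paper, arXiv:2612.47386.

Isserlis, Leon, 1918, "On a Formula for the Product-Moment Coefficient of Any Order of a Normal Frequency Distribution in Any Number of Variables," *Biometrika* 12, 134–139.

Jacquier, Antoine, Johannes Muhle-Karbe, and Joseph Mulligan, 2025, "In-Sample and Out-of-Sample Sharpe Ratios for Linear Predictive Models," Working paper, arXiv:2501.03938.

Kelly, Bryan, Semyon Malamud, and Kangying Zhou, 2024, "The Virtue of Complexity in Return Prediction," *Journal of Finance* 79, 459–503.

Lee, Sungyoon, and Sokbae Lee, 2023, "Prediction Risk and Estimation Risk of the Ridgeless Least Squares Estimator under General Assumptions on Regression Errors," Working paper, arXiv:2305.12883.

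Nagel, Stefan, 2025, "Seemingly Virtuous Complexity in Return Prediction," Working paper, University of Chicago, version of June 20.

Wijsman, Robert A., 1957, "Random Orthogonal Transformations and Their Use in Some Classical Distribution Problems in Multivariate Analysis," *Annals of Mathematical Statistics* 28, 415–423.

# Appendix

## A. Source of the Extra Term in the Original Formula

Let $\|\boldsymbol b\|=1$, let $\boldsymbol\Pi$ be the orthogonal projection onto the row space of $\boldsymbol Z$, and put $h=\boldsymbol b'\boldsymbol\Pi\boldsymbol b$. By Lemma 1 below, with $\nu=0$ and $\boldsymbol a=\boldsymbol\Pi\boldsymbol b$, the third term in Nagel's (A.31) is

$$\mathbb E\left[(\boldsymbol z_t'\boldsymbol b)^2(\boldsymbol z_t'\boldsymbol\Pi\boldsymbol b)^2\mid\boldsymbol Z\right]=h+2h^2.$$

His (A.32) evaluates it as $3h$. With the moments of $h$ from Appendix B.2, this overstates the variance by

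$$2\,\mathbb E[h-h^2]=\frac TP\cdot\frac{2(P-T)}{P+2},$$

which accounts exactly for the extra term in (6).

A small case gives a direct check. Take $T=1$, $P=3$, and $\sigma=0$. Then $\boldsymbol b'\hat{\boldsymbol b}=\|\hat{\boldsymbol b}\|^2=U^2$, where $U$ is the cosine of the angle between $\boldsymbol b$ and the single row of $\boldsymbol Z$. In three dimensions $U$ is uniform on $[-1,1]$. Hence $\mathbb E[R]=1/3$ and $\mathbb E[R^2]=1/3+2/5$, so $SR^2=5/28$. This agrees with (3), whereas (6) gives $1/8$. It also exceeds $(T/P)\,SR^2_{max}=1/6$.

## B. Proofs

Dividing all returns by $\|\boldsymbol b\|$ leaves the Sharpe ratios unchanged. I therefore assume that $\|\boldsymbol b\|=1$ and that the shocks have variance $\nu$.

The chi-square densities satisfy $xf_k(x)=kf_{k+2}(x)$, which gives

$$\mathbb E[\chi^2_k]=k,\qquad \mathbb E[(\chi^2_k)^2]=k(k+2),\qquad \mathbb E[1/\chi^2_k]=\frac1{k-2},\tag{A.1}$$

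the last for $k>2$.

**Lemma 1.** *For a fixed vector $\boldsymbol a$, the return $R_a=r_{t+1}\,\boldsymbol z_t'\boldsymbol a$ satisfies*

$$\mathbb E[R_a]=\boldsymbol b'\boldsymbol a,\qquad \mathbb E[R_a^2]=(1+\nu)\|\boldsymbol a\|^2+2(\boldsymbol b'\boldsymbol a)^2.\tag{A.2}$$

*Proof.* By homogeneity, take $\|\boldsymbol a\|=1$. Then $X=\boldsymbol z_t'\boldsymbol a$ is standard normal and has covariance $c=\boldsymbol b'\boldsymbol a$ with $r_{t+1}$. By joint normality, $r_{t+1}=cX+W$, where $W$ is independent of $X$ with mean zero and variance $1+\nu-c^2$. So $R_a=cX^2+WX$ has mean $c$ and second moment $3c^2+(1+\nu-c^2)$. □

**Lemma 2.** *The pair $(\boldsymbol b'\hat{\boldsymbol b},\|\hat{\boldsymbol b}\|^2)$ has the same distribution as $(\boldsymbol u'\hat{\boldsymbol u},\|\hat{\boldsymbol u}\|^2)$, where $\boldsymbol u$ is uniform on the unit sphere of $\mathbb R^P$,*

$$\hat{\boldsymbol u}=(u_1,\dots,u_{T-1},\;u_T+\eta,\;0,\dots,0)',$$

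*and $\eta$ is independent of $\boldsymbol u$ with $\mathbb E[\eta^2]=\nu T/(P-T-1)$.*

*Proof.* For a fixed orthogonal matrix $\boldsymbol O$, replacing $(\boldsymbol Z,\boldsymbol b)$ by $(\boldsymbol Z\boldsymbol O',\boldsymbol O\boldsymbol b)$ replaces $\hat{\boldsymbol b}$ by $\boldsymbol O\hat{\boldsymbol b}$. This changes neither the pair nor the distribution of $\boldsymbol Z$. The pair thus has the same distribution for every unit vector $\boldsymbol b$, and we may draw $\boldsymbol b$ uniformly from the sphere, independently of $(\boldsymbol Z,\boldsymbol e)$.

*Rotate the observations.* Multiply (2) by an orthogonal matrix, depending only on $\boldsymbol e$, that sends $\boldsymbol e$ to $(0,\dots,0,\|\boldsymbol e\|)'$. The set of solutions is unchanged. Given $\boldsymbol e$, the rotated predictor matrix still has independent standard normal entries, so it is independent of $\boldsymbol e$.

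*Rotate the predictors.* Apply Gram–Schmidt to the rows of this matrix, and complete the result to an orthonormal basis of $\mathbb R^P$. In this basis the matrix is $(\boldsymbol L\;\;\boldsymbol 0)$, with $\boldsymbol L$ lower triangular and positive on the diagonal. Let $\boldsymbol u$ and $\hat{\boldsymbol u}$ be the coordinates of $\boldsymbol b$ and $\hat{\boldsymbol b}$. The basis depends only on $(\boldsymbol Z,\boldsymbol e)$, so $\boldsymbol u$ is uniform on the sphere and independent of $(\boldsymbol Z,\boldsymbol e)$.

*Solve.* Equation (2) now reads

$$(\boldsymbol L\;\;\boldsymbol 0)(\hat{\boldsymbol u}-\boldsymbol u)=(0,\dots,0,\|\boldsymbol e\|)'.$$

Solving from the top gives $\hat u_i=u_i$ for $i<T$, and $\hat u_T=u_T+\eta$ with $\eta=\|\boldsymbol e\|/L_{TT}$. The other coordinates are unconstrained, so the shortest solution sets them to zero.

Finally, $L_{TT}$ is the length of the component of the last row orthogonal to the first $T-1$ rows. Given those rows, this component is standard normal in a space of dimension $P-T+1$. Hence $L_{TT}^2\sim\chi^2_{P-T+1}$, independently of $\boldsymbol e$. By (A.1), $\mathbb E[\eta^2]=\nu T/(P-T-1)$. □

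### B.1. Known coefficients

Lemma 1 with $\boldsymbol a=\boldsymbol b$ gives mean $1$ and second moment $\nu+3$. Hence $SR^2_{max}=1/(\nu+2)$. □

### B.2. Estimated coefficients

Put $h=u_1^2+\dots+u_T^2$. In Lemma 2,

$$\boldsymbol u'\hat{\boldsymbol u}=h+\eta u_T,\qquad \|\hat{\boldsymbol u}\|^2=h+2\eta u_T+\eta^2.\tag{A.3}$$

By symmetry, $\mathbb E[u_i^2]=1/P$, so $\mathbb E[h]=T/P$. For $\mathbb E[h^2]$, write a standard normal vector in $\mathbb R^P$ as $\boldsymbol g=\|\boldsymbol g\|\boldsymbol u$, with length independent of direction. Squaring $g_1^2+\dots+g_T^2=\|\boldsymbol g\|^2h$ and using (A.1) gives

$$T(T+2)=P(P+2)\,\mathbb E[h^2].$$

Now apply Lemma 1 with $\boldsymbol a=\hat{\boldsymbol b}$, conditionally on the training sample, and average using (A.3). Terms that are odd in $u_T$ have mean zero. Therefore $\mathbb E[R]=T/P$ and

$$\begin{aligned}
\mathbb E[R^2]&=(1+\nu)\left(\mathbb E[h]+\mathbb E[\eta^2]\right)+2\left(\mathbb E[h^2]+\frac{\mathbb E[\eta^2]}P\right)\\
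&=\frac TP\left[1+\nu+\frac{2(T+2)}{P+2}+\nu\,\frac{P+2+\nu P}{P-T-1}\right].
\end{aligned}$$

Subtracting $(T/P)^2$ gives $\operatorname{var}(R)=(T/P)\,D(\nu)$, and so $SR^2=(T/P)/D(\nu)$. □
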